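# Exact cell size conditions for the almost complete convergence of histograms of strong mixing random measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the cells of a histogram may be if it is to converge almost completely, at a given point, to the continuous Radon-Nikodym derivative of the mean measures of a stationary strong mixing sample. The cells have measure at least $h_n$, where $h_n$ decreases to zero and $nh_n$ increases to infinity. Given any bound on the mixing coefficients and any summable bound on the tails of the total masses, we find a series condition that is necessary and sufficient for convergence for every sample obeying these bounds. We then consider geometric mixing and find the exact order that $nh_n$ must exceed under several moment assumptions. With finite Laplace transforms it is $\log^3n$, and the usual decomposition of second order moments lowers it only to $\log^3n/\log\log n$. With the Cramér conditions it is $\log^2n$, even for uncorrelated samples, so a condition of Bensaïd and Oliveira is optimal. Still under the Cramér conditions, it becomes $\log n\,\log\log n$ for pairwise independent samples, and the classical $\log n$ under a bound on third order joint moments.

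AMS Classification: 62G05, 62G20, 60F15

## 1 Introduction

Densities, regression functions and thinning functions are all Radon-Nikodym derivatives of the mean measure of one random measure with respect to that of another. Their estimation in this common form was studied by Jacob, Oliveira [9, 10] for independent samples, and by Bensaïd, Fabre [3] and Bensaïd, Oliveira [4] for strong mixing samples. This article is concerned with the smallest cells for which the histogram converges almost completely.

Let $h_n$ be the least measure of a cell, and write $N_n=nh_n$ and $L=\log n$. For density estimation from independent data the classical condition is $N_n/L\to\infty$. For geometric strong mixing, [4] contains two results. Theorem 3.2 there assumes that the total masses have finite Laplace transforms and requires $N_n/(\sqrt n\,L)\to\infty$. Corollary 3.3 assumes the Cramér moment conditions and a decomposition **(M)** of the second order moments, and requires $N_n/L^2\to\infty$. The authors introduce the Cramér conditions with the classical rate in view, and suggest that Laplace transforms alone cannot give it. This leaves open what the true conditions are, and whether they are affected by the covariance condition **(M1)**, used in [4] for the other modes of convergence.

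We answer these questions. In each case of the following table, $N_n/T(L)\to\infty$, with $T(L)$ the entry, is sufficient for almost complete convergence at a point (Theorem 3.3). When $h_n\downarrow0$ and $N_n\uparrow\infty$ it is also necessary, in the sense that otherwise convergence fails for some sample satisfying the assumptions (Theorem 4.3). Conditions **(M2)** and **(M3)** bound the joint moments of two and of three distinct observations. All the assumptions are stated in Section 2.

| | no further assumption | **(M)**, or **(M1)** | **(M)** and **(M2)** | **(M)** and pairwise independence | **(M)** and **(M3)** |
|---|---|---|---|---|---|
| Laplace **(L)** | $L^3$ | $L^3/\log L$ | $L^2$ | $L^2$ | $L^2/\log L$ |
| Cramér **(C)** | $L^2$ | $L^2$ | $L^2$ | $L\log L$ | $L$ |

*Table 1. Thresholds under geometric strong mixing.*

Thus the factor $\sqrt n$ in the first result of [4] may be replaced by $L^2$, and by nothing smaller. The second result cannot be improved, even for samples whose first and second order moment measures are those of an independent sample. We also remove the restriction to geometric rates. For $h_n$ as above, Theorems 3.1 and 4.2 give one necessary and sufficient condition covering all mixing rates and all summable tail bounds. The necessity statements concern almost complete convergence, and we make no claim about almost sure convergence.

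The closest earlier work is that of Rio [13, 14], whose deviation inequalities are expressed through the product of the inverse mixing function and the quantile function; see also Doukhan, Massart, Rio [6]. We use the same function, together with Rio's coupling and his choice of block length and truncation level. Sufficiency in the first two columns of Table 1, and in the cases of Corollary 3.2, can also be extracted from his Fuk-Nagaev inequality. Other sufficient conditions for mixing data are in Liebscher [11] and Hansen [7]. The Bernstein inequality of Merlevède, Peligrad, Rio [12, Theorem 2], applied after truncation at a level of order $L$, requires $N_n/L^4\to\infty$.

Examples built on rare long sojourns appear in [6] and in Adamczak [1]. Hiding dependence from the covariances, or from all pairs, is the idea behind the counterexamples to the central limit theorem of Herrndorf [8] and Bradley [5]. To our knowledge, the general criterion and the exact classification in Table 1 are new.

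The framework is that of [4]. Let $\mathbf S$ be a locally compact complete separable metric space and $B\subset\mathbf S$ a compact set. Let $(\xi_i,\eta_i)$, $i\in\mathbb Z$, be a strictly stationary sequence of pairs of integrable random measures on $\mathbf S$, each distributed as $(\xi,\eta)$. Put $\nu=\mathrm E\xi$ and $\mu=\mathrm E\eta$, and suppose that $\mu\ll\nu$, with a derivative $f$ continuous on $B$. For instance, $\xi=\nu$ and $\eta=\delta_X$ give density estimation, while $\xi=\delta_X$ and $\eta=Y\delta_X$ give regression. Fix $s\in B$ and let $I_n$ be the cell containing $s$ in the $n$th partition of $B$. The histogram is
$$f_n(s)=\frac{\sum_{i=1}^n\eta_i(I_n)}{\sum_{i=1}^n\xi_i(I_n)},$$
taken to be zero if the denominator is zero. It converges almost completely if $\sum_n\mathrm P(|f_n(s)-f(s)|>\varepsilon)<\infty$ for every $\varepsilon>0$.

## 2 Assumptions and auxiliary results

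The partitions need not be embedded. We suppose throughout that $\mathrm{diam}(I_n)\to0$ and $\nu(I_n)\ge h_n>0$. Where indicated, we also assume

**(H)** for large $n$, $h_n$ is nonincreasing and $N_n=nh_n$ is nondecreasing; moreover $h_n\to0$ and $N_n\to\infty$.

The mixing coefficient $\alpha_k$ is the supremum of $|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|$ over events $A$ determined by the pairs with $i\le0$ and $A'$ determined by those with $i\ge k$. Mixing is geometric if $\alpha_k=O(\rho^k)$ for some $\rho<1$.

The letter $C$ denotes constants that may change from line to line. We put $F=\max(1,\sup_Bf)$ and $\varphi(y)=e^y-1-y$. The following conditions are to hold for $\zeta,\zeta'\in\{\xi,\eta\}$ and all Borel sets $I\subset B$.

**(L)** $\mathrm Ee^{\delta\zeta(B)}<\infty$ for some $\delta>0$.

**(C)** There is $M>0$ such that $\mathrm E\zeta(I)^k\le M^{k-2}k!\,\mathrm E\zeta(I)^2<\infty$ for all $k\ge2$.

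**(M)** Off the diagonal, $\mathrm E(\zeta\otimes\zeta')$ has a bounded density with respect to $\nu\otimes\nu$. On the diagonal it has a bounded continuous density with respect to $\nu$.

**(M1)** Each $\mathrm E(\zeta_1\otimes\zeta'_k)$, $k\ge1$, decomposes in this way, with densities $g_k^1$ and $g_k^2$ respectively. The series $\sum_k|g^1_k-f_\zeta\otimes f_{\zeta'}|$ and $\sum_kg_k^2$ converge uniformly, where $f_\xi=1$ and $f_\eta=f$.

**(M2)** $\mathrm E[\zeta_i(I)\zeta_j(I)]\le C\nu(I)^2$ for all $i<j$.

**(M3)** $\mathrm E[\zeta_i(I)\zeta_j(I)\zeta_k(I)]\le C\nu(I)^3$ for all $i<j<k$.

The first four are the conditions of [4]. As $\mathrm E\zeta(I)\le F\nu(I)$, pairwise independence implies **(M2)** and independence implies **(M3)**. Condition **(M)** gives
$$\mathrm E\zeta(I)^2\le C\nu(I).\tag{1}$$
So does **(C)**, because $Y=\zeta(I)$ then satisfies $(\mathrm EY^2)^2\le \mathrm EY\,\mathrm EY^3\le6M\,\mathrm EY\,\mathrm EY^2$. Expanding the exponential, we see that **(C)** implies **(L)** and
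$$\mathrm E\varphi(\theta\zeta(I))\le C\theta^2\nu(I),\qquad0\le\theta\le1/(2M).\tag{2}$$

To describe general rates, let $(a_k)_{k\ge0}$ and $(b_k)_{k\ge0}$ be nonincreasing sequences tending to zero, with $a_0=b_0=1$, $a_1<1$, $b_1<1$ and $\sum b_k<\infty$. Consider the condition

**(A)** there is $K\ge1$ such that $\alpha_k\le Ka_k$ and $\mathrm P(\zeta(B)>k)\le Kb_k$ for all $k\ge1$ and $\zeta\in\{\xi,\eta\}$.

For $0\le u<1$ put
$$D(u)=\#\{k\ge0:a_k>u\},\qquad Q(u)=\#\{k\ge0:b_k>u\},\qquad R=DQ.$$
These functions are nonincreasing, right-continuous, finite for $u>0$, and equal to $1$ near $u=1$. The sets $\{D>k\}$ and $\{Q>k\}$ have lengths $a_k$ and $b_k$. Define the nonincreasing function
$$p(x)=\int_0^1\min\Big(\frac{Q(u)}x,1\Big)\,\mathbb I_{\{R(u)>x\}}\,du,\qquad x>0.$$
It measures how often **(A)** allows a burst of total mass $x$ to occur. Our criterion is
$$\sum_nw_n(\varepsilon)<\infty\ \text{ for every }\varepsilon>0,\quad\text{where}\quad w_n(\varepsilon)=\sup_{k\in\mathbb N,\ k\ge1}\Big[\min\Big(\frac1e,\ \frac nk\,p\Big(\frac{\varepsilon N_n}k\Big)\Big)\Big]^k.\tag{3}$$
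The $k$th term corresponds to an error produced by $k$ bursts of equal size.

We begin with a coupling lemma, stated for the present normalization of the mixing coefficients.

**Lemma 2.1 (Rio [14, Lemma 5.2])** *Let $V$ take values in $[0,x]$, let $\mathcal A$ be a σ-algebra, and let $U$ be a uniform variable independent of $\mathcal A\vee\sigma(V)$. There is an $\mathcal A\vee\sigma(V,U)$-measurable variable $V^*$, independent of $\mathcal A$ and distributed as $V$, with $\mathrm E|V-V^*|\le2x\,\alpha(\mathcal A,\sigma(V))$.*

By the *$q$-blocks* of $\{1,\dots,n\}$ we mean its division into consecutive intervals of length $q$, the last one possibly shorter.

**Lemma 2.2** *Let $V_j\in[0,x]$ be a function of the observations in the $j$th $q$-block. For $z>0$,*
$$\mathrm P\Big(\Big|\sum_j(V_j-\mathrm EV_j)\Big|>3z\Big)\le\frac{2nx\alpha_q}{qz}+4e^{-\Psi},\tag{4}$$
*where $\Psi$ may be taken to be either of*
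$$\theta z-\sum_j\mathrm E\varphi(\theta V_j),\qquad\theta>0,\tag{5}$$
$$\frac z{2x}\log\Big(1+\frac{xz}v\Big),\qquad v\ge\sum_j\mathrm{Var}\,V_j.\tag{6}$$

*Proof :* Apply Lemma 2.1 successively along the odd blocks, and then along the even blocks. This gives variables $V_j^*$ that are independent within each parity. The first block needs no change, so $\sum_j\mathrm E|V_j-V^*_j|\le2x\alpha_qn/q$. By Markov's inequality, the first term of (4) bounds $\mathrm P(\sum_j|V_j-V_j^*|>z)$.

It remains to bound, for each parity and each sign, the probability of a deviation $z$ of the independent sum. Chernoff's bound gives (5), since $\log\mathrm Ee^{\pm\theta(V_j-\mathrm EV_j)}\le\mathrm E\varphi(\pm\theta V_j)\le\mathrm E\varphi(\theta V_j)$. Bennett's inequality [2] gives (6). ■

In the next two lemmas, **(A)** holds and $Y_i=\zeta_i(I)$ for some Borel set $I\subset B$.

**Lemma 2.3** *For every $x\ge1$ there are positive integers $q,t$ such that*
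$$qt\le x,\qquad\frac{\alpha_q}q\le2Kp(x),\qquad\mathrm E\big[\min(Y_1,x)\,\mathbb I_{\{Y_1>t\}}\big]\le Kxp(x).$$
*In particular, $\mathrm P\big(\sum_{i=1}^nY_i\mathbb I_{\{Y_i>t\}}\ge x\big)\le Knp(x)$.*

*Proof :* Let $u_x$ be the least $u$ with $R(u)\le x$. Put $t=Q(u_x)$ and $q=\lfloor x/t\rfloor\ge D(u_x)$. Then $a_q\le u_x$, $1/q\le2t/x$ and $p(x)\ge u_xt/x$, which gives the second inequality.

For nondecreasing $g$ with $g(0)=0$, summation by parts and **(A)** give $\mathrm Eg(Y_1)\le\mathrm Eg(\lceil Y_1\rceil)\le K\int_0^1g(Q)\,du$. The third inequality follows, since $Q(u)>t$ implies $R(u)>x$. The last assertion is Markov's inequality for $\sum_i\min(Y_i,x)\mathbb I_{\{Y_i>t\}}$. ■

**Lemma 2.4** *For every $y>0$ and every positive integer $\ell$,*
$$\mathrm P(Y_1+\dots+Y_\ell>32y)\le2K\ell p(y)+11\,(\ell\,\mathrm EY_1/y)^{10}.$$

*Proof :* Since $p(y)=1$ for $y<1$, we may suppose that $y\ge1$ and $0<\ell\,\mathrm EY_1<y$. Take $q,t$ from Lemma 2.3 with $x=y$. The terms exceeding $t$ add up to less than $y$, except with probability at most $K\ell p(y)$.

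Let $V_j\in[0,y]$ be the sums of the other terms over the $q$-blocks. Their total mean is less than $y$. Choose $\theta$ by $e^{\theta y}=y/(\ell\,\mathrm EY_1)$. By convexity $\varphi(\theta V_j)\le e^{\theta y}V_j/y$, so $\sum_j\mathrm E\varphi(\theta V_j)\le1$. Now apply (4) and (5) with $z=10y$. ■

## 3 Convergence of the estimator

Fix $\zeta\in\{\xi,\eta\}$ and write $Y_i=\zeta_i(I_n)$, $S=Y_1+\dots+Y_n$, $h=\nu(I_n)$ and $N=nh\ge N_n$. By continuity, $\mu(I_n)/\nu(I_n)\to f(s)$. Hence the almost complete convergence of $f_n(s)$ follows once we show that
$$(S-\mathrm ES)/N\longrightarrow0\quad\text{almost completely.}\tag{7}$$

**Theorem 3.1** *Suppose that* **(A)**, **(H)** *and (3) hold. Then $f_n(s)$ converges almost completely to $f(s)$.*

*Proof :* Fix $\varepsilon\in(0,1)$ and put
$$C_0=2F+768K,\qquad\delta=\frac{\varepsilon^2}{256C_0},\qquad x=\delta N,\qquad c=\min\big(2L,-\log w_n(\delta)\big).$$
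By (3), $c\to\infty$ and $\sum_ne^{-c}<\infty$. We shall prove that $\mathrm P(|S-\mathrm ES|>5\varepsilon N)=O(e^{-c})$. If $1\le k<c$, then $w_n(\delta)\le e^{-c}<e^{-k}$, and therefore
$$np(x/k)\le ke^{-c/k},\qquad1\le k<c.\tag{8}$$
Also $\sum_nnp(\delta N_n)<\infty$, by the term $k=1$ in (3). Let $n$ be large and take $q,t$ from Lemma 2.3.

*The large terms.* The $Y_i$ exceeding $t$ add up to less than $x$, except with probability at most $Ke^{-c}$. The mean of their sum is at most $Kxe^{-c}+n\mathrm E(Y_1-x)_+$. The set $\{Q>y\}$ has length at most $p(y)$, and $ih_n\ge N_i$ for $i\ge n$, so
$$n\mathrm E(Y_1-x)_+\le Kn\int_{\delta N_n}^\infty p(y)\,dy\le Kn\delta h_n\sum_{i\ge n}p(\delta ih_n)\le K\delta h_n\sum_{i\ge n}ip(\delta N_i)\longrightarrow0.$$

Let $V_j\in[0,x]$ be the sums of the remaining terms over the $q$-blocks, and apply (4) with $z=\varepsilon N$. Its first term is at most $4Knp(x)\le4Ke^{-c}$. It remains to show that we may choose $\Psi$ with $e^{-\Psi}=O(e^{-c})$.

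*The case $N\ge n^{2/3}$.* Since $\delta N_i\le i$ for large $i$,
$$\infty>\sum_iip(i)=\int_0^1\sum_{1\le i<R}\min(Q,i)\,du\ge\int_0^1\sum_{1\le i<R}\frac{Qi}R\,du=\frac12\int_0^1Q(R-1)\,du.$$
As $Q$ is integrable, so is $DQ^2$. Write each truncated term as the integral of the indicators of its level sets. The covariance of two terms at distance $k$ is then seen to be at most $K\sum_{i,i'\ge0}\min(a_k,b_i,b_{i'})$. The sum of these bounds over $k\ge0$ is $K\int_0^1DQ^2du$.

We may thus use (6) with $v=Cn$. This gives $e^{-\Psi}=O(n^{-\varepsilon/(6\delta)})=O(n^{-2})$, and $n^{-2}\le e^{-c}$.

*The case $N<n^{2/3}$.* Put $G(y)=\sum_j\mathrm P(V_j>y)$. Apply Lemma 2.4 inside each block, with $y=x/k$. The blocks have length at most $x$, so (8) gives, for $1\le k<c$,
$$G(32x/k)\le2Knp(x/k)+11n\,(2FLn^{-1/3})^{10}\le3Kc\,e^{-c/k}.$$
Let $g=64x/c$. For $g\le y\le x$, the integer $k=\lceil32x/y\rceil$ satisfies $k<64x/y\le c$. Hence $G(y)\le3Kc\,e^{-y/g}$. This holds for $y>x$ too, as $G(y)=0$ there. Moreover $\int_0^\infty G\,dy\le FN$. For $\theta\le1/(2g)$, splitting the integral at $g$ yields
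$$\sum_j\mathrm E\varphi(\theta V_j)\le\theta^2\int_0^\infty ye^{\theta y}G(y)\,dy\le\theta^2\big(2gFN+12Kcg^2\big)\le C_0\theta^2gN.$$
With $\theta=\varepsilon/(2C_0g)$, the quantity (5) is at least $\varepsilon^2N/(4C_0g)=c$. ■

For the usual rates the criterion takes a simple form.

**Corollary 3.2** *Suppose that* **(H)** *holds.*

*a) Let $a_k=\exp(-\kappa k^\beta)$ and $b_k=\exp(-\kappa k^\tau)$ with $\kappa,\beta,\tau>0$, and put $\sigma=1/\beta+1/\tau$. Then (3) holds if and only if $N_n/L^{1+\sigma}\to\infty$.*

*b) Let $a_k=(1+k)^{-\beta}$ and $b_k=(1+k)^{-\tau}$ with $\beta>0$ and $\tau>1$, and put $\sigma=\tau(\beta+1)/(\beta+\tau)$. Then (3) holds if and only if $\sum_nnN_n^{-\sigma}<\infty$.*

*Proof :* The terms of $w_n(\varepsilon)$ with $k>2L$ are at most $n^{-2}$, so only $k\le2L$ matters.

a) Here $R(u)\asymp(1-\log u)^\sigma$, so $-\log p(x)\asymp x^{1/\sigma}$ as $x\to\infty$. If $N_n/L^{1+\sigma}\to\infty$, then eventually $p(\varepsilon N_n/k)\le n^{-3}$ for all $k\le2L$, and (3) holds.

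Otherwise, by **(H)**, $N_n\le CL^{1+\sigma}$ throughout infinitely many intervals $(n'/2,n']$. On these, $k=\lfloor L\rfloor$ and a small $\varepsilon$ give $p(\varepsilon N_n/k)\ge n^{-1/2}$. Then $w_n(\varepsilon)\ge1/n$, and (3) fails.

b) Here $Q(u)\asymp u^{-1/\tau}$ and $R(u)\asymp u^{-1/\beta-1/\tau}$, so $p(x)\asymp x^{-\sigma}$ as $x\to\infty$. The terms with $k=1$ are summable exactly when $\sum nN_n^{-\sigma}<\infty$. In that case $N_n^{-\sigma}=O(n^{-2})$ by monotonicity, and the terms with $2\le k\le2L$ are $O(L^{2\sigma}n^{-2})$. ■

Taking $\tau$ large in b), we see that with **(L)** and the cells of [4, Theorem 3.2], it is enough that $\alpha_k=O(k^{-\beta})$ for some $\beta>3$. We now bring in the local moment conditions.

**Theorem 3.3** *Suppose that the sample is geometrically strong mixing and satisfies the assumptions of a row and a column of Table 1, with entry $T(L)$. If $N_n/T(L)\to\infty$, then $f_n(s)$ converges almost completely to $f(s)$.*

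*Proof :* Both rows imply **(L)**. Take $q=\lceil AL\rceil$, with the constant $A$ so large that $\alpha_q$ and $\mathrm E[\zeta(B)\mathbb I_{\{\zeta(B)>q\}}]$ are $O(n^{-4})$. In proving (7) we may then replace $Y_i$ by $Y_i\mathbb I_{\{Y_i\le q\}}$, and we do so.

We shall use (4) with $x\le q^2$ and, unless stated otherwise, with $z=\varepsilon N$. Its first term is then always summable. The second is summable if $\Psi/L\to\infty$. Let $\ell_j$ be the length of the $j$th block.

*The first two columns.* Let $V_j$ be the block sums and $x=q^2$.

- Under **(L)** alone, take $v=FNx$ in (6). Then $\Psi\asymp N/L^2$.
- Under **(M)**, (1) gives $\mathrm EV_j^2\le C\ell_j^2h$. With $v=CqN$ we get $\Psi\asymp N(\log L)/L^2$.
- Under **(C)**, convexity and (2) give $\mathrm E\varphi(\theta V_j)\le\mathrm E\varphi(\theta\ell_jY_1)\le C\theta^2\ell_j^2h$ for $\theta q\le1/(2M)$. Taking for $\theta$ a small multiple of $1/q$ in (5), we get $\Psi\asymp N/L$. This recovers [4, Corollary 3.3].

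*The last three columns.* The first of these bounds deals with the indices $n$ for which $N>L^4$, so suppose that $N\le L^4$. The terms $Y_i\le1/q$ have block sums at most $1$. For them, (6) with $v=FN$ gives $\Psi\asymp N$, which suffices.

Consider now only the terms exceeding $1/q$. Put $d=3$ in the last column and $d=2$ in the other two. Call a block *crowded* if it has at least $d$ such terms. By **(M2)** or **(M3)** and Markov's inequality, the expected number of crowded blocks is at most
$$Cnq^{d-1}q^dh^d=n^{1-d}L^{O(1)}.\tag{9}$$
Their contribution to $\mathrm ES$ is therefore $o(1)$.

Let $V_j$ be the sum of these terms in the $j$th block if it is not crowded, and zero otherwise. Then $V_j$ is at most twice the largest term of the block. Under **(M)**, $\mathrm EV_j^2\le4\ell_j\mathrm EY_1^2$, and (6) with $x=2q$ and $v=CN$ gives $\Psi\asymp N(\log L)/L$. Under **(C)**, $\mathrm E\varphi(\theta V_j)\le\ell_j\mathrm E\varphi(2\theta Y_1)$, and (5) with a small constant $\theta$ gives $\Psi\asymp N$. These bounds suffice in all three columns.

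It remains to show that the crowded blocks contribute $o(N)$, outside events with summable probabilities. If $d=3$, (9) is summable and we are done. If $d=2$, apply (4) and (6) to the indicators of the crowded blocks, with $x=1$, $z=6$ and $v=n^{-2/3}$. Except with probability $O(n^{-2})$, there are at most $19$ crowded blocks. They contribute at most $19q^2$, which is $o(N)$ when $N/L^2\to\infty$.

Finally, assume **(C)** and pairwise independence, and put $u=11M\log L$. By (2), $\mathrm P(Y_1>u)\le Che^{-u/(2M)}$. The probability that some block has two terms exceeding $u$ is thus at most
$$Cnqh^2L^{-11}\le\frac C{nL^2},$$
which is summable. Outside this event, each crowded block contributes at most $q+qu=O(L\log L)$. ■

## 4 Necessity of the conditions

All the examples have $\mathbf S=B=[0,1]$ and $s=0$. The measure $\xi_i=\nu$ is Lebesgue measure, and the $\eta_i$ are point processes, possibly with multiple points. For large $n$ the cell $I_n$ is $[0,h_n)$, and the other cells are intervals with lengths between $h_n$ and $2h_n$.

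We bound mixing coefficients as follows. Suppose that, outside an event $E$, the sequence $(\eta_i)_{i\ge k}$ coincides with a sequence independent of $(\eta_i)_{i\le0}$. Then
$$\alpha_k\le\mathrm P(E),\tag{10}$$
since changing an indicator on $E$ changes its covariance with another indicator by at most $\mathrm P(E)$.

**Lemma 4.1** *Suppose that* **(H)** *holds.*

*a) If $N_n/L$ does not tend to infinity, almost complete convergence fails for an independent sample with $\eta(B)\le1$ and $f$ constant. This sample satisfies* **(A)** *and all the assumptions in Table 1.*

*b) Let $\eta_i'$ be random measures, $\varepsilon>0$, $n_{m+1}\ge2n_m$, and*
$$P_m=\mathrm P\Big(\sum_{1\le i\le n_m/2}\eta_i'(I_{n_m})\ge\varepsilon N_{n_m}\Big).$$
*If $\sum_mn_mP_m=\infty$, then $\sum_n\mathrm P\big(\sum_{i=1}^n\eta_i'(I_n)\ge\varepsilon N_n\big)=\infty$.*

*Proof :* For a), let $\eta_i$ be a unit mass at a uniform point with probability $\gamma$, and zero otherwise. Then $f=\gamma$, and $\mathrm P(f_n(0)=0)\ge e^{-2\gamma N_n}$ for large $n$. For small $\gamma$ this is at least $1/n'$ throughout infinitely many intervals $(n'/2,n']$.

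For b), the intervals $(n_m/2,n_m]$ are disjoint, and for $n$ in the $m$th one we have $I_n\supset I_{n_m}$ and $N_n\le N_{n_m}$. ■

By part a), we assume in both proofs below that $N_n/L\to\infty$.

A *burst* with start $i_0\in\mathbb Z$, duration $\ell$, height $t$ and location $X$ covers the times $i_0\le i<i_0+\ell$, and carries the measure $t\delta_X$ at each of them. Bursts will form Poisson processes invariant under time shifts. Their *rate* is the expected number starting at a given time.

**Theorem 4.2** *Suppose that* **(H)** *holds and (3) fails. Then there is a strictly stationary sample satisfying* **(A)** *with $K=1$, with $f$ a positive constant, for which $f_n(0)$ does not converge almost completely to $f(0)$.*

*Proof :* Put $\gamma=1/200$. We first choose $\varepsilon\in(0,1]$, sample sizes $n_m$, masses $1\le y_m\uparrow\infty$, rates $r_m$ and numbers of bursts $j_m$. Write
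$$E_m=\{y_m<R\le y_{m+1}\},\qquad p_m=\int_{E_m}\min(Q/y_m,1)\,du,\qquad J_m=[h_{n_m}/2,h_{n_m}).$$
Let $\pi_m$ be the probability that a Poisson variable with mean $\lfloor n_m/4\rfloor r_m$ equals $j_m$. We require $n_{m+1}\ge2n_m$ and
$$r_m\le\gamma p_m,\qquad\sum_m\frac{r_my_m}{h_{n_m}}\mathbb I_{J_m}\le\gamma\varepsilon,\qquad10\gamma\varepsilon\le\frac{j_my_m}{N_{n_m}}\le1,\qquad\sum_mn_m\pi_m=\infty.\tag{11}$$

*First case: $\sum_nnp(\varepsilon N_n)=\infty$ for some $\varepsilon\le1$.* For large $m$ take
$$n_m=2^m,\qquad y_m=\varepsilon N_{n_m},\qquad j_m=1,\qquad r_m=\gamma\min(p_m,4^{-m}).$$
The first three requirements in (11) are immediate. By monotonicity, $\sum4^mp(y_m)=\infty$. Since $y_{m+1}\le2y_m$, we have $p(y_m)\le\sum_{i\ge m}2^{i-m}p_i$, and so $\sum4^mp(y_m)\le2\sum4^ip_i$. Hence $\sum4^mr_m=\infty$. This is the last requirement, because $\pi_m\asymp2^mr_m$.

*Second case: that series converges for every $\varepsilon$.* Choose $\varepsilon\le1$ with $\sum w_n(\varepsilon)=\infty$. For each fixed $k$, the $k$th terms in (3) are summable in $n$. So there are $n_m\to\infty$ and $k_m\to\infty$ such that
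$$\vartheta_m:=n_m^{-2/k_m}\le\min\Big(\frac1e,\frac{n_m}{k_m}p(y_m)\Big),\qquad y_m:=\frac{\varepsilon N_{n_m}}{k_m}.$$
In particular $k_m\le2\log n_m$, so $y_m\to\infty$. Passing to a subsequence, we arrange that $y_m$ increases, $\gamma k_m\ge1$, $p_m\ge p(y_m)/2$ and $h_{n_{m+1}}\le h_{n_m}/2$. The last inequality makes the $J_m$ disjoint and, by **(H)**, gives $n_{m+1}\ge2n_m$. Take
$$r_m=\frac{\gamma k_m\vartheta_m}{2n_m},\qquad j_m=\lceil10\gamma k_m\rceil\le11\gamma k_m.$$
Again the first three requirements hold. For large $m$ the Poisson mean lies between $\gamma k_m\vartheta_m/10$ and $\gamma k_m$, so
$$\pi_m\ge e^{-\gamma k_m}(\vartheta_m/110)^{11\gamma k_m}\ge n_m^{-128\gamma}\ge1/n_m.$$
This proves (11).

*The sample.* For $u\in E_m$ put $t(u)=\min(Q(u),\lceil y_m\rceil)$ and $\ell(u)=\lceil y_m/t(u)\rceil$. Then
$$t\le Q,\qquad\ell\le D,\qquad y_m\le\ell t\le2y_m,\qquad\frac1\ell\ge\frac12\min\Big(\frac Q{y_m},1\Big).$$
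Bursts of type $m$ have a mark $u\in E_m$, duration $\ell(u)$, height $t(u)$, and a uniform location in $J_m$. They occur at rate $\kappa_m\,du/\ell(u)$, where $\kappa_m$ makes the total rate equal to $r_m$. By (11), we can do this with $\kappa_m\le2\gamma$.

The $E_m$ are disjoint. Hence the expected number of bursts covering a given time, and having their mark in a given set, is at most $2\gamma$ times the length of that set.

If exactly one burst covers $i$, let $\eta_i$ be the measure it carries. If several do, let $\eta_i=0$. By (11), the mean measure obtained so far has density at most $4\gamma\varepsilon$. A time is uncovered with probability at least $1/2$. At uncovered times let $\eta_i$, independently, be either zero or one unit mass, with the law that brings the total mean density to $f=4\gamma\varepsilon$.

The sequence is stationary, and $\mathrm P(\eta(B)>k)\le2\gamma b_k$ for $k\ge1$. Deleting the bursts that start at or before time $0$ makes $(\eta_i)_{i\ge k}$ independent of the past. It changes that sequence only if a burst covers both $0$ and $k$, and the mark of such a burst lies in $\{D>k\}$. By (10), $\alpha_k\le2\gamma a_k$.

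*Failure of convergence.* Let $m$ be large and $r_m>0$. Condition on exactly $j_m$ bursts of type $m$ starting in $[1,n_m/4]$, and on their marks. Their starts are then independent and uniform, and the other bursts are unaffected. They end before $n_m/2$ and carry a total mass of at least $j_my_m$ in $I_{n_m}$.

A time covered by one of them is covered by some other burst with probability at most
$$2\gamma+\frac{2j_my_m}{\lfloor n_m/4\rfloor}\le2\gamma+O(h_{n_m})\le\frac14.$$
By Markov's inequality, at least half of their mass is retained with probability at least $1/2$. Now (11) and Lemma 4.1 b) give $\sum_n\mathrm P(f_n(0)\ge5\gamma\varepsilon)=\infty$, whereas $f(0)=4\gamma\varepsilon$. ■

**Theorem 4.3** *Suppose that* **(H)** *holds, and let $T(L)$ be an entry of Table 1 for which $N_n/T(L)$ does not tend to infinity. Then there is a strictly stationary, geometrically strong mixing sample, with $f$ continuous and satisfying the assumptions of that row and column, for which $f_n(0)$ does not converge almost completely to $f(0)$.*

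*Except for the entry $L^3$, the sample also satisfies* **(M1)**. *Except for the entries $L^3$ and $L^3/\log L$, it satisfies $\mathrm E(\eta_i\otimes\eta_j)=\mu\otimes\mu$ for $i\ne j$. In the last column it is independent.*

*Proof :* The entry $L$ is Lemma 4.1 a). The entry $L^3$ follows from Theorem 4.2 and Corollary 3.2 a) with $\beta=\tau=1$. The remaining entries share the following preparation.

For large $m$, let $n_m$ be the largest $n$ with $h_n\ge2^{-m}$, and put $H_m=N_{n_m}$. By **(H)**, $n_{m+1}\ge2n_m$, the sequence $H_m$ is nondecreasing, and $H_m\asymp n_m2^{-m}$. Thus $n_m\ge2^m$ eventually, and $H_m/m\to\infty$.

There are infinitely many $n$ with $N_n\le CT(L)$. For such an $n$, define $m$ by $2^{-m-1}\le h_n<2^{-m}$. Then $m\asymp L$ and $H_m\le N_n$. Consequently, for a suitable $C_1$, the set
$$\mathbb M=\{m\ge m_0:H_m\le C_1T(m)\}$$
is infinite. We take $m_0$ as large as needed. If $T(L)=L^2$, we replace $C_1$ by $4C_1$, so that $\mathbb M$ contains all the integers of infinitely many intervals $[m/2,m]$. In that case
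$$\sum_{m\in\mathbb M}1/m=\infty.\tag{12}$$

From now on $m$ ranges over $\mathbb M$. Let $\psi_m\le2^{m+2}$ be the symmetric triangular density on $(2^{-m-1},2^{-m})\subset I_{n_m}$. We take $\eta_i=\eta_i'+\eta_i''$, where the $\eta_i''$ are independent Poisson processes with intensity $\nu$, independent of $(\eta'_i)$. The process $\eta_i'$ will have a continuous mean density vanishing at $0$, so $f(0)=1$.

Since $\sum_{i=1}^n\eta''_i(I_n)/N_n\to1$ in probability, convergence fails as soon as $(\eta_i')$ satisfies the hypothesis of Lemma 4.1 b) for some $\varepsilon>0$.

*The entries $L^3/\log L$ and $L^2/\log L$.* Put $\ell_m=m$ for the first and $\ell_m=1$ for the second. Bursts of type $m$ have duration $\ell_m$, height $m$, location density $\psi_m$ and rate $r_m=2^{-m}m^{-5}$. Let $\eta_i'$ be the sum of the measures carried by all bursts covering $i$. When $\ell_m=1$ the sample is independent.

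In both cases, (10) gives $\alpha_k\le\sum_{m>k}mr_m\le2^{-k}$. Condition **(L)** holds because
$$\log\mathrm Ee^{\eta'(B)/2}=\sum_mr_m\ell_m(e^{m/2}-1)<\infty.$$
The mean density of $\eta'$ is $\sum_mr_m\ell_mm\psi_m$, which is continuous and vanishes at $0$. The covariance measure of $\eta_0'$ and $\eta_k'$ is carried by the diagonal, with density $\sum_mr_mm^2(\ell_m-k)_+\psi_m$. On the support of $\psi_m$, the sum of these densities over $k\ge0$ has finitely many nonzero terms and is at most $4/m$. It therefore converges uniformly, and **(M1)** holds.

The number of bursts of type $m$ starting in $[1,n_m/4]$ is Poisson, with a mean of order $H_mm^{-5}$. This mean lies in $[m^{-6},1]$. So the number equals $j=\lfloor m/(14\log m)\rfloor$ with probability at least
$$e^{-1}m^{-7j}\ge e^{-1-m/2}\ge1/n_m.$$
These bursts end before $n_m/2$ and carry the mass $j\ell_mm\asymp T(m)$, which is at least $\varepsilon H_m$ for a fixed small $\varepsilon$. Hence $n_mP_m\ge1$, as required.

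*The entries $L^2$ and $L\log L$.* Here one burst produces the error, and we cancel its covariances by means of a repulsive sequence. Put $\varepsilon=1/(3C_1)$ and
$$t=t_m=\lceil\varepsilon H_m/m\rceil\asymp H_m/m.$$
Then $t\le m$ if $T(L)=L^2$, and $t\le\frac12\log m$ if $T(L)=L\log L$.

The following objects are constructed independently for each $m$, with parameters $\omega\le2^{-m}$ and $\lambda>0$ to be chosen. Let $A_i$ be independent Bernoulli variables with mean $\omega$, and put
$$U_i=A_i\prod_{j=1}^{m-1}(1-A_{i-j}),\qquad\pi=\mathrm EU_i\sim\omega.$$
Then $U_0U_k=0$ for $1\le k<m$.

Independently, take a Poisson family of finite subsets of $\mathbb Z$. Each interval of $m$ integers has intensity $\lambda/m$, and each pair $\{i,i+k\}$ with $1\le k<m$ has intensity $\lambda k/m$. The number $Z_i$ of sets containing $i$ is Poisson with mean $\lambda m$. For $1\le k<m$, the expected number of sets containing both $0$ and $k$ is
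$$\frac{\lambda(m-k)}m+\frac{\lambda k}m=\lambda.\tag{13}$$
The families $(U_i,Z_i)_{i\le0}$ and $(U_i,Z_i)_{i\ge m}$ are independent. We now define weights $W_i=W_i^{(m)}$ in three ways.

(i) *Row* **(C)**, *entries $L^2$.* Take
$$\omega=2^{-m}m^{-1/2},\qquad\lambda=\pi^2/t^2,\qquad W_i=U_i+tZ_i.$$
By (13), $\mathrm{Cov}(W_0,W_k)=-\pi^2+t^2\lambda=0$ for $1\le k<m$, so the $W_i$ are uncorrelated. Moreover,
$$\log\mathrm Ee^{W_0/2}\le\pi+\lambda me^{m/2}=o(2^{-m}),\qquad\frac{n_m^2\lambda}m\asymp\frac{H_m^2}{m^2t^2}\asymp1.$$

In the other two cases take
$$e^\lambda=\frac{(1-\pi)^2}{1-2\pi},\qquad W_i=t\,\mathbb I_{\{U_i+Z_i>0\}}.$$
Then $\lambda\sim\omega^2$ and $\mathrm P(W_0\ne0)\le2\omega$. For $1\le k<m$, (13) gives
$$\mathrm P(W_0=W_k=0)=(1-2\pi)e^{-2\lambda m+\lambda}=\mathrm P(W_0=0)^2.$$
As the $W_i$ take only two values, they are pairwise independent. It remains to choose $\omega$.

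(ii) *Row* **(C)**, *entry $L\log L$.* Take $\omega=2^{-m}m^{-1/2}$. Then
$$\mathrm Ee^{W_0/2}-1\le2\omega m^{1/4}=o(2^{-m}),\qquad\frac{n_m^2\lambda}m\asymp\frac{H_m^2}{m^2}\longrightarrow\infty.$$

(iii) *Row* **(L)**, *entries $L^2$.* By (12), there are $\theta_m\in(0,1]$ tending to zero with $\sum_m\theta_m^2/m=\infty$. Take $\omega=\theta_m2^{-m}/t^2$. Then
$$\mathrm EW_0^2=o(2^{-m}),\qquad\mathrm Ee^{W_0/2}-1\le2^{1-m}e^{m/2},\qquad\frac{n_m^2\lambda}m\asymp\frac{\theta_m^2m}{t^2}\ge\frac{\theta_m^2}m.$$

In all three cases define
$$\eta_i'=\sum_mW_i^{(m)}\delta_{X_i^{(m)}},$$
where the $X_i^{(m)}$ have density $\psi_m$ and are independent of each other and of the weights. We verify the assumptions.

In each case $\mathrm EW_0^{(m)}\le\mathrm E(W_0^{(m)})^2=o(2^{-m})$. So the mean density of $\eta'$, and the diagonal density of its second moment measure, are continuous and vanish at $0$. The off-diagonal density is bounded by the product of the mean densities. This gives **(M)**.

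The weights are uncorrelated and the locations are independent, so $\mathrm E(\eta_i\otimes\eta_j)=\mu\otimes\mu$ for $i\ne j$. This gives **(M1)** and **(M2)**. In (ii) and (iii) the $\eta_i$ are pairwise independent.

Deleting the terms $W_i^{(m)}$ with $i<m$ makes $(\eta_i)_{i\ge k}$ independent of the past. By (10),
$$\alpha_k\le\sum_{m>k}m\,\mathrm P(W_0^{(m)}\ne0)=O(k2^{-k}).$$

For a Borel set $I$,
$$\mathrm Ee^{\eta'(I)/2}=\prod_m\Big(1+\big(\mathrm Ee^{W_0^{(m)}/2}-1\big)\int_I\psi_m\,d\nu\Big).$$
This is finite in all three cases, which gives **(L)**. In (i) and (ii) it is at most $e^{C\nu(I)}$. Including $\eta''$, we then have $\mathrm Ee^{\eta(I)/2}-1\le C\nu(I)$, so $\mathrm E\eta(I)^k\le C2^kk!\,\nu(I)$. Since $\mathrm E\eta(I)^2\ge\mathrm E\eta(I)\ge\nu(I)$, condition **(C)** follows.

Finally, if one of the Poisson intervals of length $m$ starts in $[1,n_m/4]$, then $\eta'$ puts a mass of at least $mt\ge\varepsilon H_m$ in $I_{n_m}$ before time $n_m/2$. Therefore
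$$P_m\ge1-\exp\big(-\lfloor n_m/4\rfloor\lambda/m\big).$$
In each case we found $\sum_mn_m^2\lambda/m=\infty$. Hence $\sum_mn_mP_m=\infty$, and the theorem is proved. ■
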